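# On the Worst-Case Run-Time of Logarithmic Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooling schedule $\Gamma/\ln(k+2)$ on a finite configuration space $\mathcal F$ with symmetric neighbourhoods of size at most $n$ and an integer objective function of range $H$. Suppose that every non-optimal configuration can be improved in at most $\ell$ moves while climbing by at most $D$. For every step and every initial distribution, we bound the probability of being outside the optimum solutions, and $|\mathcal F|$ enters the bound only through its logarithm. For fixed $D\ge1$, $\ell\ge3$ and $\Gamma>D$, for $H+\ln|\mathcal F|\le n^{O(1)}$, large $n$ and $2^{-n}\le\varepsilon\le1/20$, the worst-case number of steps needed for confidence $1-\varepsilon$ is $(n^{\ell\pm O(1)}/\varepsilon)^{\Gamma/\min\{1,\Gamma-D\}}$. The lower bounds show that the run-time $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$ stated by Albrecht and Wong does not hold in general. We recover that run-time for the best configuration visited, provided that $\Gamma\ge\max\{1,2D\}$ and that $H$, $\ln|\mathcal F|$ and the congestion of the improving paths are polynomial in $n$.

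## 1 Introduction

Simulated annealing goes back to Kirkpatrick et al. [12] and Černý [5]. It runs the Metropolis chain on the feasible solutions of an optimisation problem while a temperature parameter is lowered.

At constant temperature the chain is homogeneous. Polynomial run-times have been obtained from short augmenting paths by Sasaki and Hajek [17], and from rapid mixing by Jerrum and Sinclair [11]. Liu et al. [13] showed that even a slowly mixing chain is locally stationary when it is stopped at a random time.

For the inhomogeneous chain with temperature $\Gamma/\ln(k+2)$, Hajek [7] proved that convergence to the optimum solutions holds exactly when $\Gamma$ is at least the maximum depth of a local minimum. The rates of Chiang and Chow [6] and Catoni [4] contain constants that depend on the whole landscape. The finite-time estimates in [9,15,16] go through mixing on all of $\mathcal F$. They are therefore affected by barriers between different optimum solutions and, in general, by $|\mathcal F|$ itself. The recent methods of [8,10] avoid worst-case mixing, but require that the chain starts near the Gibbs distribution and can follow it.

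The problem is to find a number of steps after which the *current* configuration is optimal with probability $1-\varepsilon$, and which can be polynomial when $\mathcal F$ is exponentially large. Albrecht and Wong [2, Theorem 2] state the bound $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$, where $n$ bounds the size of neighbourhoods. The bound $(n/\varepsilon)^{O(\Gamma)}$ is stated later in [1]. The theorem of [2] is false as stated, both in $\varepsilon$ and in $n$, and the second bound cannot hold for all spaces with an absolute constant in the exponent (Section 4). We therefore replace the theorem by a correct one and prove that its exponents are optimal.

Let the objective function take integer values in $[0,H]$. Suppose that each non-optimal configuration has an improving path of at most $\ell$ moves that climbs by at most $D$. For $\Gamma\geq1$ and $k\ge1$, Theorem 2 bounds the probability of a non-optimal configuration at step $k$ by

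$$
4n^{\ell}\,(k+2)^{-1/\Gamma}\;+\;20\,\ell\,n^{\ell+1}\big(H+\ln(2n|\mathcal F|)\big)^{5/2}\,\frac{\ln^{3/2}(k+2)}{(k+2)^{1-D/\Gamma}} .
$$

The factor $n^\ell$ can be replaced by congestion parameters of the paths. Nothing is assumed about mixing or about the initial distribution. Theorems 4 and 5 show that both terms are needed. For fixed $D\ge1$, $\ell\ge3$, $\Gamma>D$ and polynomial $H+\ln|\mathcal F|$, this determines the worst-case run-time, with a change of exponent at $\Gamma=D+1$ (Theorem 6). We know of no earlier valid bound for this schedule that is polylogarithmic in $|\mathcal F|$ under assumptions on improving paths alone.

The proof uses entropy dissipation, as in Miclo [14] and Liu et al. [13], and canonical paths, as in [9,11]. These tools control an average over time. The additional step is Lemma 3, which gives near-stationarity at each individual step while the temperature changes. At constant temperature, such estimates are related to the analyticity of reversible semigroups [18]. To treat the cooling we use an identity of the fluctuation–response type known from physics [3].

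## 2 Preliminaries

The configuration space $\mathcal F$ is finite. Each $f\in\mathcal F$ has a neighbourhood $\mathcal N_f\ni f$ with $|\mathcal N_f|\le n$, where $n\ge2$, and $g\in\mathcal N_f$ implies $f\in\mathcal N_g$. An *edge* is a pair of distinct neighbours. The objective function $\mathcal Z:\mathcal F\to\{0,\dots,H\}$ is shifted so that its minimum is $0$, and $\mathcal F_{\min}:=\mathcal Z^{-1}(0)$.

For a constant $\Gamma>0$, the temperature at step $k$ is $c(k)=\Gamma/\ln(k+2)$. We write $\theta_k:=e^{-1/c(k)}=(k+2)^{-1/\Gamma}$. The chain $X_0,X_1,\dots$ is that of [2]. Its transition probabilities from time $k$ to time $k+1$ are

$$
P_k(f,g)=\frac{\theta_k^{\max\{0,\,\mathcal Z(g)-\mathcal Z(f)\}}}{|\mathcal N_f|},\qquad g\in\mathcal N_f\setminus\{f\}. \tag{1}
$$

The remaining probability stays at $f$, so $P_k(f,f)\ge1/n$. The distribution of $X_k$ is the row vector $\mathbf a(k)$.

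We allow any target set $\mathcal A\subsetneq\mathcal F$. Unless stated otherwise, $\mathcal A=\mathcal F_{\min}$. Put

$$
\mathrm{err}(k):=\sum_{f\notin\mathcal A}\mathbf a_f(k).
$$

The *run-time* $T(\varepsilon)$, for $0<\varepsilon<1$, is the least $k$ such that $\mathrm{err}(s)\le\varepsilon$ for all $s\ge k$ and all $\mathbf a(0)$.

**Definition 1** *Let $D\ge0$ and $\ell\ge1$ be integers. An escape system of depth $D$ and length $\ell$ assigns to each $f\notin\mathcal A$ a simple path $\gamma_f$ of $|\gamma_f|\le\ell$ edges. The path leads from $f$ to some $f^*$ with $\mathcal Z(f^*)<\mathcal Z(f)$, and $\mathcal Z\le\mathcal Z(f)+D$ along it.*

**Definition 2** *The vertex congestion and the edge congestion of an escape system are*

$$
\rho:=\max_{g\in\mathcal F}\frac1{|\mathcal N_g|}\sum_{f:\,f^*=g}|\mathcal N_f|,\qquad
K:=\max_{e}\sum_{f:\,e\in\gamma_f}|\mathcal N_f|\,|\gamma_f| .
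$$

A directed edge can be extended backwards to a simple path of at most $\ell$ edges in at most $\sum_{i<\ell}(n-2)^i\le n^{\ell-1}$ ways. Fewer than $|\mathcal N_g|$ edges enter $g$, and an edge has two directions. Hence

$$
\rho\le n^{\ell},\qquad K\le2\ell\,n^{\ell}. \tag{2}
$$

**Example** Let $\mathcal F$ be a family of subsets of an $(n-1)$-element set that is closed under supersets. The sets of literals that reject given negative examples, as in [2], form such a family. Neighbours differ in one element, and $\mathcal Z$ is the shifted cardinality. Let $\mathcal A$ consist of the sets that cannot be improved by inserting $i\le j$ elements and deleting $i+1$. Performing the insertions first gives an escape system with $D=j$ and $\ell=2j+1$.

The bounds (2) can be far from tight. Let $\mathcal F=\{1,\dots,q\}^r$, let neighbours differ by $1$ in one coordinate, and let $\mathcal Z$ be a sum of functions of single coordinates. Escape paths that move one coordinate have $\rho\le2rq$ and $K\le nq^2$, whatever their depth.

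In these terms, Hajek's criterion reads as follows. We quote it for comparison only.

**Theorem 1** [7] *Let $\mathcal F$ be connected and $\mathcal A=\mathcal F_{\min}$. Then $\mathrm{err}(k)\to0$ for all initial distributions if and only if there is an escape system of depth $D\le\Gamma$.*

We use the abbreviations

$$
\alpha:=1-\frac D\Gamma,\qquad b:=\max\Big\{1,\frac H\Gamma\Big\},\qquad
L_k:=\ln\big(2n|\mathcal F|\,\theta_k^{-H}\big),\qquad S:=H+\ln(2n|\mathcal F|).
$$

Note that $L_k\ge1$ is non-decreasing in $k$. For $\Gamma\ge1$ and $k\ge1$ we have $b\le S$ and $L_k\le S\ln(k+2)$.

## 3 Convergence Analysis

We first show, for every configuration space, that $\mathbf a(k+1)$ is close to $\mathbf a(k)$. The escape paths are used afterwards, to show that such a distribution has little mass outside $\mathcal A$.

We write each edge as $e=(f,g)$ with $\mathcal Z(f)\le\mathcal Z(g)$, and set $\nabla_e\phi:=\phi(g)-\phi(f)$. Define

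$$
w_k(f):=|\mathcal N_f|\,\theta_k^{\mathcal Z(f)},\qquad q_k(e):=\theta_k^{\mathcal Z(g)},\qquad
\mathcal E_k(\phi,\psi):=\sum_e q_k(e)\,\nabla_e\phi\,\nabla_e\psi ,
$$

and $\mathcal E_k(\phi):=\mathcal E_k(\phi,\phi)$. Then $w_k(f)P_k(f,g)=w_k(g)P_k(g,f)=q_k(e)$ and $\theta_k^H\le w_k\le n$. Further, let

$$
u_k(f):=\frac{\mathbf a_f(k)}{w_k(f)},\qquad r_k:=\mathbf a(k+1)-\mathbf a(k),\qquad \eta_k:=\|r_k\|_1 .
$$

By reversibility, for every function $h$,

$$
\mathbf a_f(k+1)=w_k(f)\,(P_ku_k)(f),\qquad r_k\cdot h=-\mathcal E_k(u_k,h). \tag{3}
$$

Let $\mathrm{Var}_{k,f}$ denote the variance under $P_k(f,\cdot)$, so that

$$
\mathrm{Var}_{k,f}(\phi)=\tfrac12\sum_{g,g'}P_k(f,g)P_k(f,g')\big(\phi(g)-\phi(g')\big)^2 .
$$

Keeping only the terms with $g=f$ or $g'=f$, we obtain for every function $v\ge0$

$$
\sum_f w_k(f)v(f)\,\mathrm{Var}_{k,f}(\phi)\;\ge\;\frac1n\sum_{e=(f,g)}q_k(e)\big(v(f)+v(g)\big)(\nabla_e\phi)^2 . \tag{4}
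$$

**Lemma 1** *For all $k\ge0$, $\ \sum_{s=0}^k\mathcal E_s(\sqrt{u_s})\le nL_k/2$.*

**Proof:** With $0\ln0=0$, put

$$
\Phi_s:=\sum_f\mathbf a_f(s)\ln\frac{\mathbf a_f(s)}{w_s(f)},\qquad
\Phi'_s:=\sum_f\mathbf a_f(s+1)\ln\frac{\mathbf a_f(s+1)}{w_s(f)} .
$$

Every random variable $\phi\ge0$ satisfies

$$
\mathbf E[\phi^2\ln\phi^2]-\mathbf E[\phi^2]\ln\mathbf E[\phi^2]\ge\mathrm{Var}(\phi).
$$

Indeed, normalise $\mathbf E[\phi^2]=1$. Since $\phi^2\ln\phi^2\ge2\phi^2-2\phi$, the left side is at least $2(1-\mathbf E\phi)\ge1-(\mathbf E\phi)^2$.

We apply this to $\sqrt{u_s}$ under $P_s(f,\cdot)$. By (3), the stationarity of $w_s$, and (4) with $v=1$,

$$
\Phi_s-\Phi'_s=\sum_fw_s(f)\big[P_s(u_s\ln u_s)-(P_su_s)\ln(P_su_s)\big](f)\ge\frac2n\,\mathcal E_s(\sqrt{u_s}).
$$

Moreover, $\Phi_0\le H\ln(1/\theta_0)$ and $\Phi_{s+1}-\Phi'_s\le H\ln(\theta_s/\theta_{s+1})$. Jensen's inequality gives $\Phi'_k\ge-\ln(n|\mathcal F|)$. Therefore $\sum_{s\le k}(\Phi_s-\Phi'_s)\le L_k$. **q.e.d.**

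Next we follow a test function backwards in time. Given $h_{k+1}:\mathcal F\to[-1,1]$, let $h_s:=P_sh_{s+1}$ for $s=k,\dots,0$, and put

$$
J_s:=\sum_eq_s(e)\,|\nabla_eu_s|\,|\nabla_eh_{s+1}| .
$$

**Lemma 2** *For every such $h_{k+1}$, $\ \sum_{s=0}^kJ_s\le n\sqrt{L_k}$.*

**Proof:** Let $V_s:=\sum_{e=(f,g)}q_s(e)\big(u_s(f)+u_s(g)\big)(\nabla_eh_{s+1})^2$. By (4),

$$
\mathbf a(s+1)\cdot h_{s+1}^2-\mathbf a(s)\cdot h_s^2=\sum_f\mathbf a_f(s)\,\mathrm{Var}_{s,f}(h_{s+1})\ge V_s/n .
$$

The left side telescopes, so $\sum_{s\le k}V_s\le n$. We also have $|\nabla_eu_s|\le|\nabla_e\sqrt{u_s}|\,\sqrt{2(u_s(f)+u_s(g))}$. The Cauchy–Schwarz inequality and Lemma 1 give $\sum_sJ_s\le\sqrt{nL_k/2}\,\sqrt{2n}$. **q.e.d.**

**Lemma 3** *For every $\Gamma>0$, every $\mathbf a(0)$ and every $k\ge0$,*

$$
\eta_k\le\frac{40\,b\,n\sqrt{L_k}}{k+2}.
$$

**Proof:** Let $M_k:=\max_{j\le k}(j+2)\eta_j$. It suffices to prove, for all $k$,

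$$
(k+2)\,\eta_k\le29\,b\,n\sqrt{L_k}+\tfrac6{23}M_k . \tag{5}
$$

Indeed, $L_k$ and $M_k$ are non-decreasing, so (5) gives $M_k\le\frac{23}{17}\cdot29\,bn\sqrt{L_k}\le40\,bn\sqrt{L_k}$.

If $k+2<24b$, then (5) follows from $\eta_k\le2$ and $n\sqrt{L_k}\ge2$. Otherwise, set

$$
t:=\Big\lfloor\frac{k+2}{24b}\Big\rfloor,\qquad\kappa:=\frac{2b}{k+2},\qquad\delta_j:=\ln\frac{\theta_{j-1}}{\theta_j}\le\frac1{\Gamma(j+1)} .
$$

Then $t\le k$, $\kappa\le1/12$ and $t\kappa\le1/12$. The $\delta_j$ decrease, and $H\delta_j\le\kappa$ for $k-t<j\le k$.

Choose $h_{k+1}:=\operatorname{sign}(r_k)$ and put $B_s:=r_s\cdot h_{s+1}$. Then $B_k=\eta_k$, and $|B_s|\le J_s$ by (3). We show that $B_s$ varies little for $k-t\le s\le k$.

Let $k-t<j\le k$, and write $h:=h_{j+1}$ and $u:=u_j$. We have

$$
B_j=\mathbf a(j-1)P_{j-1}(P_j-I)h,\qquad B_{j-1}=\mathbf a(j-1)(P_{j-1}-I)P_jh .
$$

Subtracting,

$$
B_j-B_{j-1}=\mathbf a(j-1)(P_j-P_{j-1})h=\big(\mathbf a(j)-r_{j-1}\big)(P_j-P_{j-1})h .
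$$

Off the diagonal, the two matrices differ only in uphill moves. For a move that raises $\mathcal Z$ by $\Delta$,

$$
P_{j-1}(f,g)-P_j(f,g)=(e^{\delta_j\Delta}-1)\,P_j(f,g)\le\kappa\,P_{j-1}(f,g).
$$

Hence $|(P_j-P_{j-1})h|\le2\kappa$ pointwise. Using $0\le e^x-1-x\le x^2$ on $[0,1]$, we get

$$
|B_j-B_{j-1}+\delta_jU_j|\le2\kappa^2+2\kappa\,\eta_{j-1},\qquad
U_j:=\sum_{e=(f,g)}q_j(e)\,u(f)\,\nabla_e\mathcal Z\,\nabla_eh . \tag{6}
$$

To control $U_j$, let $C_j:=\mathbf a(j)\cdot(\mathcal Zh_j)$, so that $|C_j|\le H$. Since $h_j=P_jh$,

$$
\begin{aligned}
C_{j+1}-C_j&=\sum_{f,g}\mathbf a_f(j)P_j(f,g)\big(\mathcal Z(g)-\mathcal Z(f)\big)h(g)\\
&=\sum_{e=(f,g)}q_j(e)\,\nabla_e\mathcal Z\,\big(u(f)h(g)-u(g)h(f)\big)\\
&=U_j-\sum_{e=(f,g)}q_j(e)\,h(f)\,\nabla_e\mathcal Z\,\nabla_eu .
\end{aligned}
$$

On the other hand, (3) gives

$$
r_j\cdot(\mathcal Zh)=-\sum_{e=(f,g)}q_j(e)\,\nabla_eu\,\big(h(f)\nabla_e\mathcal Z+\mathcal Z(g)\nabla_eh\big).
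$$

Eliminating the sum that contains $h(f)$, we obtain

$$
U_j=C_{j+1}-C_j-r_j\cdot(\mathcal Zh)-\sum_{e=(f,g)}q_j(e)\,\mathcal Z(g)\,\nabla_eu\,\nabla_eh .
$$

Thus

$$
|U_j-(C_{j+1}-C_j)|\le H(\eta_j+J_j). \tag{7}
$$

Now let $k-t\le s\le k$ and $\bar\eta:=\max_{k-t\le j\le k}\eta_j$. Because $\delta_j$ decreases, summation by parts gives $\big|\sum_{j=s+1}^k\delta_j(C_{j+1}-C_j)\big|\le2\kappa$. Summing (6) over $s<j\le k$ and applying (7) and Lemma 2, we find

$$
\eta_k\le J_s+2\kappa+\kappa n\sqrt{L_k}+2t\kappa^2+3t\kappa\,\bar\eta .
$$

By Lemma 2, one of the $t+1$ values of $s$ has $J_s\le24bn\sqrt{L_k}/(k+2)$. Therefore

$$
(k+2)\eta_k\le b\big(26\,n\sqrt{L_k}+\tfrac{13}3\big)+\tfrac14(k+2)\bar\eta .
$$

Finally, $\frac{13}3\le3n\sqrt{L_k}$ and $(k+2)\bar\eta\le\frac{24}{23}M_k$. This proves (5). **q.e.d.**

For the rest of this section we fix an escape system of depth $D$ with congestions $\rho$ and $K$.

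**Lemma 4** *For every $\phi:\mathcal F\to\mathbb R$ and every $k\ge0$,*

$$
\sum_{f\notin\mathcal A}w_k(f)\phi(f)^2\le2\rho\,\theta_k\sum_{f\in\mathcal F}w_k(f)\phi(f)^2+2K\,\theta_k^{-D}\,\mathcal E_k(\phi).
$$

**Proof:** For $f\notin\mathcal A$,

$$
\phi(f)^2\le2\phi(f^*)^2+2|\gamma_f|\sum_{e\in\gamma_f}(\nabla_e\phi)^2 .
$$

Multiply by $w_k(f)$. In the first term use $w_k(f)\le\theta_k\,w_k(f^*)\,|\mathcal N_f|/|\mathcal N_{f^*}|$. In the second use $w_k(f)\le|\mathcal N_f|\,\theta_k^{-D}q_k(e)$ for $e\in\gamma_f$. Summing over $f$ and applying Definition 2 gives the claim. **q.e.d.**

We can now prove the main result.

**Theorem 2** *Given an escape system of depth $D$ with congestions $\rho$ and $K$, for every $\Gamma>0$, every initial distribution and every $k\ge0$,*

$$
\mathrm{err}(k)\le\frac{4\rho}{(k+2)^{1/\Gamma}}+\frac{10\,K\,n\,b\,L_k^{3/2}}{(k+2)^{1-D/\Gamma}} . \tag{8}
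$$

*If $\Gamma>D$ and $\Gamma\ge1$, then with $Y:=20\,nKS^{5/2}\alpha^{-3/2}/\varepsilon$,*

$$
T(\varepsilon)\le\max\Big\{\big(8\rho/\varepsilon\big)^{\Gamma},\ \big(8Y\ln^{3/2}Y\big)^{\Gamma/(\Gamma-D)}\Big\}. \tag{9}
$$

**Proof:** Let $\sigma:=1/(n|\mathcal F|)$ and $\phi:=\sqrt{u_k+\sigma}$. Then $\sum_fw_k(f)\phi(f)^2\le2$. Since $0\le u_k\le\theta_k^{-H}$, the values of $\ln\phi^2$ lie in an interval of length at most $L_k$.

We use $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$, then (3), and then the fact that the entries of $r_k$ sum to zero:

$$
\mathcal E_k(\phi)\le\tfrac14\,\mathcal E_k(u_k,\ln\phi^2)=-\tfrac14\,r_k\cdot\ln\phi^2\le\tfrac18\,\eta_kL_k .
$$

By Lemma 3, the right side is at most $5bnL_k^{3/2}/(k+2)$. As $\mathrm{err}(k)\le\sum_{f\notin\mathcal A}w_k(f)\phi(f)^2$, Lemma 4 yields (8).

Now let $k+2$ be at least the right side of (9). The first term of (8) is then at most $\varepsilon/2$. With $y:=(k+2)^\alpha$, the second term is at most $\frac\varepsilon2\,Y(\ln y)^{3/2}/y$. The function $(\ln y)^{3/2}/y$ decreases for $y\ge y_0:=8Y\ln^{3/2}Y$. Since $Y\ge20$, we have $y_0\le Y^4$, so its value at $y_0$ is at most $1/Y$. Hence the second term is also at most $\varepsilon/2$. **q.e.d.**

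Inserting (2) into (8) gives the bound displayed in the introduction. One may always take $D\le H$, so (9) also shows that

$$
T(\varepsilon)\le(n/\varepsilon)^{O(\Gamma)}\qquad\text{if }\ \Gamma\ge D+1\ \text{ and }\ \rho,K,S\le n^{O(1)} .
$$

In the first part of the Example, fix $j$ and take $\Gamma=j+1$. After $(n/\varepsilon)^{O_j(1)}$ steps, the current set is a $j$-exchange local optimum with probability at least $1-\varepsilon$. It thus inherits every approximation guarantee that holds for these local optima.

A polylogarithmic dependence on $1/\varepsilon$ becomes possible if one asks only that $\mathcal A$ has been visited. This follows from Lemma 4 by the standard Dirichlet eigenvalue argument.

**Theorem 3** *Given an escape system as in Theorem 2, let $\Gamma>D$ and $\Gamma\ge1$. For every initial distribution, one of $X_0,\dots,X_k$ lies in $\mathcal A$ with probability at least $1-\varepsilon$ whenever*

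$$
k+2\ge\max\Big\{2(4\rho)^\Gamma,\ (32nKS/\alpha)^{2/\alpha},\ \ln^{2/\alpha}(1/\varepsilon)\Big\}.
$$

*In particular, if $\Gamma\ge\max\{1,2D\}$ and $\rho,K,S\le n^{O(1)}$, then $n^{O(\Gamma)}+\ln^4(1/\varepsilon)$ steps suffice.*

**Proof:** Let $\tau$ be the time of the first visit to $\mathcal A$. Put

$$
v_s(f):=\frac{\Pr\{X_s=f,\ \tau>s\}}{w_s(f)},\qquad N_s:=\sum_fw_s(f)v_s(f)^2\le\theta_s^{-H}.
$$

For $s\ge\lfloor k/2\rfloor$ we have $\rho\theta_s\le1/4$. Since $v_s$ vanishes on $\mathcal A$, Lemma 4 gives $N_s\le4K\theta_s^{-D}\mathcal E_s(v_s)$. By (4),

$$
\sum_fw_s(f)(P_sv_s)(f)^2\le N_s-\frac2n\,\mathcal E_s(v_s)\le\Big(1-\frac{\theta_s^D}{2nK}\Big)N_s .
$$

Outside $\mathcal A$ we have $w_{s+1}v_{s+1}=w_s\,P_sv_s$, so $N_{s+1}$ is at most $(\theta_s/\theta_{s+1})^H$ times the left side. Iterating over $k-\lfloor k/2\rfloor\ge(k+2)/4$ steps gives

$$
N_k\le\theta_k^{-H}\exp\big(-(k+2)^\alpha/(8nK)\big).
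$$

With $y:=(k+2)^{\alpha/2}$, the Cauchy–Schwarz inequality yields

$$
\Pr\{\tau>k\}\le\sqrt{n|\mathcal F|N_k}\le\exp\Big(\frac{L_k}2-\frac{y^2}{16nK}\Big).
$$

By assumption, $L_k/2\le Sy/\alpha\le y^2/(32nK)$ and $y^2/(32nK)\ge y\ge\ln(1/\varepsilon)$. **q.e.d.**

## 4 Lower Bounds

In this section $\mathcal A=\mathcal F_{\min}$. We give one construction for each term of (8).

For the first, let $n\ge5$, $m:=n-2$ and $D\ge1$, and let $\ell$ be odd. Choose integers $z_0,\dots,z_{\ell+1}$ with

$$
z_0=0,\quad z_\ell=1,\quad z_{\ell+1}=2,\quad|z_{i+1}-z_i|=1,\quad1\le z_i\le D+1\ \ (i\ge1).
$$

The sequence $0,1,2,1,2,\dots$ is one choice. Let $\mathcal F$ be the complete $m$-ary tree with layers $0,\dots,\ell+1$, and let $\mathcal Z=z_i$ on layer $i$. The root is the only optimum. Send each leaf to its parent and every other non-root vertex to the root. This is an escape system of depth $D$ and length $\ell$.

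**Theorem 4** *On this tree, for $\Gamma\ge D+1$ and $\varepsilon\le1/10$,*

$$
T(\varepsilon)+2\ge\frac12\Big(\frac{(n-2)^\ell}{2\varepsilon}\Big)^{\Gamma}.
$$

**Proof:** Fix any initial distribution, and suppose that $\mathrm{err}(s)\le\varepsilon$ for all $s\ge k$. Let $v_s(i)$ be the probability of layer $i$ at time $s$, divided by the total $w_s$-weight of that layer. Let $p_s(i)$ be the probability of the layers beyond $i$, and put $Q_s(i):=m^{i+1}\theta_s^{\max\{z_i,z_{i+1}\}}$. By (1),

$$
p_{s+1}(i)-p_s(i)=Q_s(i)\big(v_s(i)-v_s(i+1)\big).
$$

For $s\ge k$ we have $0\le p_s(i)\le\varepsilon$, and $1/Q_s(i)$ increases with $s$. Summation by parts gives, with $\theta:=\theta_{2k+2}$,

$$
\sum_{s=k}^{2k+1}\big(v_s(0)-v_s(\ell)\big)\le\sum_{i<\ell}\frac{\varepsilon}{Q_{2k+1}(i)}\le\frac{\varepsilon\,\theta^{-(D+1)}}{m-1}\le\frac{\varepsilon(2k+4)}{m-1}.
$$

In each of the $k+2$ summands, $v_s(0)\ge(1-\varepsilon)/(m+1)$ and $v_s(\ell)\le\varepsilon/(m^\ell(m+2)\theta)$. Since $m\ge3$, it follows that

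$$
\frac{\varepsilon}{m^\ell(m+2)\theta}\ge\frac{1-\varepsilon}{m+1}-\frac{2\varepsilon}{m-1}\ge\frac{1-5\varepsilon}{m+1}\ge\frac1{2(m+2)} .
$$

Thus $(2k+4)^{1/\Gamma}\ge m^\ell/(2\varepsilon)$. **q.e.d.**

Theorem 2 of [2] assumes the conditions of Hajek's theorem, so $\Gamma$ may be any upper bound on the depth. It also assumes $|\mathcal F|\le\exp(n^{O(1)})$, a common difference of $\mathcal Z$ between neighbours, and convergence within $n^{O(n)}$ steps. The following two instances meet all of these conditions, the last one by (2) and (9).

- Take $D=1$, $\ell=3$, $\Gamma=2$ and $\varepsilon=2^{-n}$. Then $T(\varepsilon)\ge4^n$, whereas the bound of [2] is polynomial in $n$.
- Take $D=\lfloor\sqrt n\rfloor$, $\ell=2D+1$, $\Gamma=D+1$ and $\varepsilon=1/10$. Let $z_0,\dots,z_\ell$ rise to $D+1$ and then fall to $1$. Then $T(\varepsilon)=n^{\Theta(\Gamma^2)}$. This happens although the escape paths of the local minima are as short as unit differences and depth $D$ permit.

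The second construction shows that the exponent $1-D/\Gamma$ in (8) cannot be improved. The chain leaves a large set of optimum solutions at a late time and is then held in a trap. The space depends on $k$, so there is no conflict with asymptotic rates for a fixed space.

**Theorem 5** *Let $D\ge1$, $\ell\ge3$, $n\ge16$, $\Gamma\ge D$ and $\Gamma>1$. There is $c_\Gamma>0$, depending only on $\Gamma$, with the following property. For every $k\ge1$ there is a connected space with $H=D+1$, $|\mathcal F|\le n^\ell(k+2)/c_\Gamma$ and an escape system of depth $D$ and length $\ell$, on which some initial distribution and some time $s>k$ satisfy*

$$
\mathrm{err}(s)\ge\min\Big\{\frac1{16},\ \frac{c_\Gamma\,(n-3)^{\ell-2}}{(k+2)^{1-D/\Gamma}}\Big\}.
$$

**Proof:** Put

$$
m:=n-3,\quad\lambda:=\theta_k^D,\quad d':=\lceil\log_m(1/\lambda)\rceil,\quad d:=d'+\ell-2,\quad\omega:=\Gamma/(\Gamma-1).
$$

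The space consists of three parts.

- The *reservoir* is a complete binary tree of height $a$ with $\mathcal Z=0$ and root $o$.
- The *trap* is a complete $m$-ary tree of height $d$ with $\mathcal Z=1$. Its root $o'$ is adjacent to $o$.
- Each trap vertex $f$ in layers $0,\dots,d'$ carries a pendant path $f,f',f''$ with $\mathcal Z(f')=D+1$ and $\mathcal Z(f'')=0$.

Following the nearest pendant path gives an escape system of depth $D$ and length $\ell$.

The sum of $|\mathcal N_f|$ over the reservoir is $W=6\cdot2^a-4$. Choose the least $a\ge0$ with $W\ge2\sum_{s<k}\theta_s$. Increasing $a$ by one multiplies $W$ by at most $4$, and $\sum_{s<k}\theta_s\le\omega(k+2)^{1/\omega}$. Hence $W\le8\omega(k+2)^{1/\omega}$. Together with $m^d\le m^{\ell-1}(k+2)$, this gives the bound on $|\mathcal F|$.

Start from $\mathbf a_f(0)=|\mathcal N_f|/W$ on the reservoir. Let $\tau$ be the first time outside the reservoir, so that $X_\tau=o'$.

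*The time of release.* By induction, $\Pr\{X_s=f,\ \tau>s\}\le|\mathcal N_f|/W$. Hence $\Pr\{\tau=s+1\}\le\theta_s/W$, and $\Pr\{\tau\le k\}\le1/2$.

Define $k'$ by $k'+2=\lceil(128\omega)^\omega\rceil(k+2)$. Let $W_j$ be the sum of $|\mathcal N_f|$ over the reservoir layers $\ge j$. Put $G(o'):=0$ and, on reservoir layer $i$,

$$
G:=W/\theta_{k'}+\sum_{j=1}^i2^{-j}W_j\le2W/\theta_{k'} .
$$

For $f$ in layer $i\ge1$,

$$
|\mathcal N_f|\,(P_sG-G)(f)=2^{-i}(W_{i+1}-W_i)=-|\mathcal N_f| .
$$

At the root, for $s\le k'$, the left side equals $W_1-W\theta_s/\theta_{k'}\le-|\mathcal N_o|$. So $G$ decreases in expectation by at least $1$ per step, and $\mathbf E\min\{\tau,k'\}\le2W/\theta_{k'}$. By Markov's inequality,

$$
\Pr\{\tau>k'\}\le4W(k'+2)^{-1/\omega}\le1/4 .
$$

We conclude that $\Pr\{k<\tau\le k'\}\ge1/4$.

*The stay in the trap.* Let $x_0:=1$ and $x_{i+1}:=(x_i+\lambda\mathbf 1[i\le d'])/m$. Put $\psi:=\sum_{j=i+1}^dx_j$ on trap layer $i$, and $\psi:=1$ outside the trap. We have $(d'+1)\lambda\le(2+\ln(1/\lambda))\lambda\le2$ and $m\ge13$, so

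$$
\psi(o')\le\frac{1+(d'+1)\lambda}{m-1}\le\frac14,\qquad
x_d=m^{-d}+\lambda\sum_{i=0}^{d'}m^{i-d}\le\frac{3\lambda}{m^{\ell-2}} .
$$

At times $s\ge k$, a move onto a pendant path is accepted with probability at most $\lambda$. For $f$ in trap layer $i<d$ this gives

$$
|\mathcal N_f|\,(P_s\psi-\psi)(f)\le x_i-mx_{i+1}+\lambda\mathbf 1[i\le d']=0 .
$$

At the leaves, $P_s\psi-\psi\le x_d$. Let $t:=\lfloor m^{\ell-2}/(12\lambda)\rfloor$. By optional stopping, a chain that is at $o'$ at a time $\ge k$ leaves the trap within $t$ steps with probability at most $1/4+tx_d\le1/2$.

*Conclusion.* Cover $\{k+1,\dots,k'\}$ by at most $2\max\{1,k'/(t+1)\}$ consecutive blocks of $t+1$ integers, beginning at $k+1$. One block contains $\tau$ with probability at least $\frac18\min\{1,(t+1)/k'\}$. At the last time $s$ of this block, the chain is in the trap with at least half that probability. Finally,

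$$
\frac{t+1}{k'}\ge\frac{m^{\ell-2}(k+2)^{D/\Gamma-1}}{12\lceil(128\omega)^\omega\rceil}.
$$

**q.e.d.**

For $\Gamma=D\ge2$, Theorem 5 gives a constant error at a time that is exponential in $\ln|\mathcal F|$. So the strict inequality $\Gamma>D$ in (9) cannot be weakened to Hajek's condition. Combining the upper and lower bounds, we obtain

**Theorem 6** *Fix integers $D\ge1$, $\ell\ge3$, $p\ge2$ and a real $\Gamma>D$, and put $\xi:=\Gamma/\min\{1,\Gamma-D\}$. Let $T^*(n,\varepsilon)$ be the supremum of $T(\varepsilon)$ over all spaces with neighbourhoods of size at most $n$, with $S\le n^p$, and with an escape system for $\mathcal F_{\min}$ of depth $D$ and length $\ell$. For all sufficiently large $n$ and all $2^{-n}\le\varepsilon\le1/20$,*

$$
\big(n^{\ell-3}/\varepsilon\big)^{\xi}\le T^*(n,\varepsilon)\le\big(n^{\ell+3p+3}/\varepsilon\big)^{\xi}.
$$

**Proof:** Implied constants may depend on $D,\ell,p,\Gamma$. Note that $\xi=\max\{\Gamma,1/\alpha\}$. By (2), $Y=O(n^{\ell+1+5p/2}/\varepsilon)$ and $\ln Y=O(n)$, so the upper bound follows from (9).

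If $\Gamma\ge D+1$, apply Theorem 4 with whichever of $\ell-1$ and $\ell$ is odd. The tree has $S=O(\ln n)$.

If $\Gamma<D+1$, apply Theorem 5 with $k:=\lceil(n^{\ell-3}/\varepsilon)^{1/\alpha}\rceil$. The space has $S=O(n)$, and at some time $s>k$ we have $\mathrm{err}(s)\ge\min\{1/16,\Omega(n\varepsilon)\}>\varepsilon$. **q.e.d.**

## 5 Concluding Remarks

The depth of local minima decides whether logarithmic annealing converges, but depth and neighbourhood size alone do not bound its run-time. Escape paths of length $\ell$ supply the missing parameter. In the range of Theorem 6, the worst case is $(n^{\ell\pm O(1)}/\varepsilon)^{\Gamma/\min\{1,\Gamma-D\}}$. When the congestions, $H$ and $\ln|\mathcal F|$ are polynomial in $n$, the form of bound proposed in [1] holds for $\Gamma\ge D+1$. Under the same conditions, the form proposed in [2] holds for the best configuration visited when $\Gamma\ge\max\{1,2D\}$.

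We have not determined the best powers of $H$ and $\ln|\mathcal F|$ in (8). The construction for $D<\Gamma<D+1$ uses plateaus and non-unit differences, and we leave open whether the same lower bound holds when all neighbours differ by exactly one.
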